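# A short proof of the Veselov–Chirkov theorem on bimodular systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a system $Ax\le b$ with integral data, where $A$ has rank $n$, has $n$ columns, and has no $n\times n$ minor exceeding 2 in absolute value. Veselov and Chirkov proved that such a system has an integer solution whenever its solution set is full-dimensional. We give a short proof, based on a minimal face whose affine hull contains an integer point. The same argument decides integer feasibility of these systems in polynomial time, with no assumption on the dimension. Their theorem placing the vertices of the integer hull on edges then follows by a reflection.

*Key words:* bimodular matrix; integer feasibility; integer hull.

---

Throughout, $A\in\mathbb Z^{m\times n}$ and $b\in\mathbb Z^m$. The rows of $A$ are $A_1,\dots,A_m$, and $e_1,\dots,e_n$ are the unit vectors. Following Veselov and Chirkov [1], we call $A$ *bimodular* when it has rank $n$ and all its $n\times n$ minors lie in $\{0,\pm1,\pm2\}$. We write $M=\{x\in\mathbb R^n: Ax\le b\}$. For a polyhedron $P$, the symbol $P_Z$ stands for the convex hull of $P\cap\mathbb Z^n$, and $\operatorname{aff}P$ for the affine hull of $P$. Edges may be unbounded.

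Besides the description of faces by tight inequalities ([2], Chapter 8), the main proof uses two elementary facts. For a nonsingular $B\in\mathbb Z^{n\times n}$, the subgroup $B\mathbb Z^n$ has index $|\det B|$ in $\mathbb Z^n$. For bimodular $A$, Cramer's rule puts every vertex of $M$ in $\frac12\mathbb Z^n$.

**Theorem 1** *Let $A$ be bimodular, $b$ integral, and $u$ a vertex of $M$. If $\operatorname{aff}M$ contains an integer point, then $u$ is integral or some edge of $M$ at $u$ contains an integer point.*

A full-dimensional $M$ has a vertex, because $A$ has rank $n$, and its affine hull is $\mathbb R^n$. Thus Theorem 1 includes the main theorem of [1] (Theorem 1 there): *every full-dimensional polyhedron given by a bimodular matrix and an integral right-hand side contains an integer point.*

**Proof.** Call a face of $M$ *good* if it contains $u$ and its affine hull contains an integer point. The face $M$ is good. Take a minimal good face $F$ and an integer point $z\in\operatorname{aff}F$.

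Suppose that $\dim F\ge2$. Then $u$ lies on two distinct facets of $F$, say those cut out by $A_1x=b_1$ and $A_2x=b_2$. These facets are not parallel, so $A_1$, $A_2$ and $n-\dim F$ rows defining $\operatorname{aff}F$ are linearly independent. Extend this list by rows of $A$ to a nonsingular $n\times n$ matrix $B$. The subgroup $B\mathbb Z^n$ has index at most 2, so it contains one of
$$e_1,\qquad e_2,\qquad e_1+e_2 .$$
Write that vector as $Bg$ with $g\in\mathbb Z^n$. Then $g$ is parallel to $F$, and $A_ig=1$ for some $i\in\{1,2\}$. The integer point $z+(b_i-A_iz)g$ lies in $\operatorname{aff}F$ and satisfies $A_ix=b_i$. Hence the $i$-th facet is good, contrary to the choice of $F$.

So either $F=\{u\}$, in which case $u=z$, or $F$ is an edge. Write such an edge as $\{z+th: t\in T\}$, where $h\in\mathbb Z^n$ has coordinates with greatest common divisor 1 and $T$ is a closed interval of positive, possibly infinite, length. Vertices lie in $\frac12\mathbb Z^n$, so the endpoints of $T$ lie in $\frac12\mathbb Z$. Therefore $T$ contains two consecutive multiples of $\frac12$, and one of them is an integer. $\square$

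The descent through facets and the treatment of an interval come from [1]. There, one facet is chosen arbitrarily and the variables are changed unimodularly. The hyperplane of that facet may miss $\mathbb Z^n$. This requires a second argument, which shows that a parallel slice is nonempty and then uses the integrality of unimodular polyhedra. The new point here is that of two facets through a vertex, at least one always works. The slice, the unimodular case and the change of variables are then all unnecessary. Comparing sums of unit vectors modulo $B\mathbb Z^n$ is a standard device, associated with Gomory [3]; see also [4], Lemma 8.

The proof also gives the polynomial algorithm announced in [1], with no separate reduction when $\dim M<n$. We use two standard polynomial algorithms: one for linear programming [5], and one that finds an integer solution of a system of linear equations or reports that there is none ([2], Corollary 5.3b). The first finds a vertex $u$ or shows that $M=\emptyset$. It also determines the affine hull of any face, so the two together test whether a face is good.

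If $M$ is not good, then $M_Z=\emptyset$. Otherwise start with $F=M$ and, for $i=1,\dots,m$ in turn, replace $F$ by $F\cap\{x:A_ix=b_i\}$ if that face is good. A face containing a good face is itself good, so a rejected row never becomes acceptable later. The final $F$ is therefore a minimal good face. By the proof, it is either the integral vertex $u$ or an edge containing an integer point. In the second case compute $z$, $h$ and $T$, and return the integer point of the edge nearest to $u$. In both cases the output is a vertex of $M_Z$. Every face tested is described by the original rows and right-hand sides, so the running time is polynomial.

We keep $A$ bimodular and $b$ integral, and turn to the vertices of $M_Z$. For a vertex $u$ of $M$, set
$$I(u)=\{i:A_iu=b_i\},\qquad N(u)=\{x:A_ix\le b_i\ \text{ for all } i\in I(u)\}.$$
The cone $N(u)$ contains $M$ and coincides with it near $u$. The next statement is Theorem 2 of [1], with the position of the edge made explicit.

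**Theorem 2** *Every vertex $y$ of $N_Z(u)$ equals $u$ or belongs to an edge of $M$ at $u$.*

**Proof.** The point $y$ is integral. Consider
$$Q=\{x\in M:\ 2y-x\in N(u)\}.$$
It is obtained from $M$ by adding the inequalities
$$A_ix\ \ge\ b_i-2(b_i-A_iy),\qquad i\in I(u). \tag{1}$$
Their right-hand sides are integers, and appending negatives of rows preserves bimodularity.

If $A_iy=b_i$, then (1) turns the $i$-th constraint of $M$ into an equation. Otherwise (1) is strict at $u$. Near $u$, therefore, $Q$ coincides with the face $G$ of $M$ defined by the constraints tight at both $u$ and $y$. In particular, $u$ is a vertex of $Q$, and each edge of $Q$ at $u$ is part of an edge of $M$. For small $\varepsilon>0$ the point $u+\varepsilon(y-u)$ lies in $G$, and hence in $Q$. Thus $y\in\operatorname{aff}Q$.

Theorem 1, applied to $Q$, gives an integer point $p$ that equals $u$ or lies on an edge of $Q$ at $u$. Both $p$ and $2y-p$ are integer points of $N(u)$, and their midpoint is the vertex $y$ of $N_Z(u)$. Hence $y=p$. $\square$

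The final midpoint step appears in [1]. There, $p$ is constructed independently of Theorem 1, by selecting an extreme ray, scaling it by cofactors, bounding its products with the rows, and distinguishing whether it is integral. Here Theorem 1 supplies $p$ directly. The set $Q$ resembles the spindles used in [6], which are intersections of a cone with a reflected copy.

Kuhlmann and Weismantel ([7], Theorem 3) use Camion bases to show, for any bound $\Delta$ on the absolute values of the $n\times n$ minors, that the vertices of $M_Z$ lie on faces of $M$ of dimension at most $\Delta-1$. That result does not assert the existence of an integer point.

For completeness we recover the remaining results of [1]. Let $V(P)$ be the set of vertices of $P$, and let $f(x)=cx$ with $c$ rational. We use the fact that, for a rational polyhedron $P$, the set $P_Z$ is a polyhedron which, if nonempty, has the same recession cone as $P$ ([2], Section 16.2).

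**Corollary 3** *$V(M_Z)$ is the union of the sets $V(N_Z(u))$ over all $u\in V(M)$.*

**Corollary 4** *Suppose that $M_Z\ne\emptyset$ and that the vertex $u$ maximizes $f$ over $M$. Then some vertex of $N_Z(u)$ maximizes $f$ over $M_Z$.*

**Proof of both corollaries.** By Theorem 2, every vertex of $N_Z(u)$ lies in $M_Z$. Since $M_Z\subseteq N_Z(u)$, it is a vertex of $M_Z$.

Under the assumptions of Corollary 4 we have $f\le f(u)$ on $N(u)$. So $f$ attains its maximum over the nonempty pointed polyhedron $N_Z(u)$ at a vertex. That vertex lies in $M_Z$ and is optimal there, which proves Corollary 4.

Finally, any vertex $y$ of $M_Z$ is the unique maximizer over $M_Z$ of some $f$. This $f$ is bounded above on $M$, because the recession cones agree. Corollary 4 now gives $y\in V(N_Z(u))$ for some $u$. $\square$

**Theorem 5** *For integral $b$ and bimodular $A$ with no vanishing $n\times n$ minor, the problem of maximizing $f$ over $M_Z$ is solvable in polynomial time.*

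**Proof.** First test whether $M_Z$ is empty. If it is nonempty and $f$ is unbounded above on $M$, then $f$ is unbounded above on $M_Z$. Otherwise find an optimal vertex $u$ of $M$. We may assume that $u\notin\mathbb Z^n$ and $n\ge2$. Every $n\times n$ minor formed from rows in $I(u)$ is then $\pm2$, since a minor $\pm1$ would make $u$ integral.

We claim that $|I(u)|\le n+1$. If not, arrange $n+2$ of these rows as an $n\times n$ matrix $B$ and a $2\times n$ matrix $C$. Each entry and each $2\times2$ minor of $CB^{-1}$ is, up to sign, a quotient of two of the minors just considered, and so equals $\pm1$. This is impossible, because a $2\times 2$ matrix with entries $\pm1$ has even determinant.

By Corollary 4 and Theorem 2, an optimal integer point lies on a line defined by $n-1$ of the equations $A_ix=b_i$, $i\in I(u)$. There are at most $\binom{n+1}{2}$ such lines. For each one that meets $\mathbb Z^n$, compute its integer points in the form $z+\mathbb Zh$, and maximize $f(z+th)$ over the integers $t$ in the interval $\{t:z+th\in M\}$. The best point found is optimal. $\square$

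Enumerating the edges at $u$ is suggested in [8], Section 5, and bounding the number of rows when no minor vanishes is the approach of [9]. Artmann, Weismantel and Zenklusen [10] removed the assumption of nonvanishing minors from Theorem 5 by considerably deeper methods.
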